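# On the Limits of the Dual Bellman Principle under Moral Hazard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Messner, Pavoni and Sleet (2011) show that the sequential and recursive duals of a moral hazard problem have the same value if the sequential Lagrangian has a saddle point. We determine how far apart these values are without that hypothesis. The setting is the undiscounted $T$-period version of their model, with finitely many efforts, distinct full-support output distributions and mild regularity conditions. The sequential dual is within $O(\sqrt T)$ of the *first best*, while the recursive dual is within $O(\sqrt T)$ of the *true value*. The two duals therefore differ by $\Delta T+O(\sqrt T)$, where $\Delta$ is the long-run cost of moral hazard per period. The order of the remainder cannot be improved. If $\Delta>0$, no saddle exists at long horizons, even when multipliers may depend on the last $o(T)$ actions.

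## 1 Introduction

The recursive dual method solves a dynamic incentive problem in two steps. It replaces the problem by its Lagrangian dual, and then decomposes the dual using accumulated multipliers as states. Messner, Pavoni and Sleet (2011), henceforth MPS, prove a dual Bellman principle: under additive separability, the second step preserves the optimal value. Moral hazard is not additively separable, because effort determines the probabilities of histories. For this case their Proposition 14 obtains the principle by assuming a saddle point. They caution that it may otherwise fail, but give neither an example nor a bound.

We show that the failure is first order whenever moral hazard has a first-order cost. In a textbook limited liability example, moral hazard costs the principal at least $T$ over $T$ periods. The recursive dual detects a cost of at least $T$. The sequential dual detects a cost of less than $2$, whatever the horizon.

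We prove three groups of results for the undiscounted $T$-period version of the MPS model. All hold under Assumption 1 below, which requires neither concavity nor separable utility.

1. *The sequential dual is nearly first best.* Its value is within $O(\sqrt T)$ of the value with no incentive constraints. If multipliers may also depend on the last $k$ actions, the distance is $O(\sqrt T+k)$. The linear dependence on $k$ is optimal.

2. *The recursive dual is nearly exact.* Its value is within $O(\sqrt T)$ of the primal value, whether or not a saddle exists. Hence the two duals differ by $\Delta T+O(\sqrt T)$, where $\Delta$ is the long-run agency cost per period, for which we give a static formula. If $\Delta>0$, the hypothesis of MPS's Proposition 14 fails at every long horizon, and so does its conclusion.

3. *The gap can diverge even when $\Delta=0$.* It has order exactly $\sqrt T$ in an example with kinked utility, so the remainder above is sharp. It has order at least $\log T$ in an example with logarithmic utility.

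Thus, under moral hazard, the recursive dual can be a far better relaxation than the problem from which it was derived. In general its accuracy cannot be established through the sequential dual.

Section 2 sets out the model and Section 3 computes the gap. Section 4 studies the remainder. Section 5 compares our results with formulations that index multipliers by entire action histories.

**Literature** Recursive multiplier methods are developed in Marcet and Marimon (2019), Cole and Kubler (2012) and Pavoni, Sleet and Messner (2018). Mele (2014) applies them to moral hazard through the first-order approach. Besides MPS, the closest papers are Bloise and Siconolfi (2022) and Shen, Kübler and Zhou (2025). They relate non-convex recursive problems to lotteries, and the latter show that inf-sup and sup-inf recursions correspond to different lottery problems. We use the same link between duals and lotteries. Our contribution is to quantify the difference between the sequential and recursive duals of one Lagrangian.

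Several ingredients are borrowed:

i) The long-run behavior of the primal value is a folk theorem in the tradition of Radner (1981) and Fudenberg, Levine and Maskin (1994), who also show that efficient actions are enforceable. Sugaya and Wolitzky (2025) study rates of convergence. Our lower bound on the primal uses the promised utility method of Spear and Srivastava (1987).

ii) Providing incentives through secret randomization is an idea of Rahman (2012).

iii) Our main construction keeps a hidden state nearly independent of observables. It resembles the insider's strategy in Kyle (1985).

## 2 Background

### 2.1 The moral hazard model

In each of $T$ periods an agent chooses effort $e$ from a finite set $E$. Output $i\in\{1,\dots,N\}$ then occurs with probability $\pi_i(e)$. Given a wage $w$ in a set $\Omega$, the principal receives $r^i(w)$ and the agent $u(w,e)$. An *action* $a=(e,w)\in E\times\Omega^N$ is an effort together with a wage schedule. Write $\pi(a)=\pi(e)$ and

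$$f(a)=\sum_i\pi_i(e)r^i(w^i),\qquad m(a)=\sum_i\pi_i(e)u(w^i,e),\qquad g^{\hat e}(a)=m(e,w)-m(\hat e,w).$$

All lotteries have finite support, and $f,m,\pi$ extend linearly to them.

A *plan* assigns an action $a_t$ to each output history $h^{t-1}$. Let $U_t(h^{t-1})$ be the agent's expected utility from date $t$ on, with $U_{T+1}=0$. The slack against deviation $\hat e$ is

$$G_t^{\hat e}=g^{\hat e}(a_t)+\sum_i[\pi_i(e_t)-\pi_i(\hat e)]\,U_{t+1}(h^{t-1},i).\tag{1}$$

The *primal value* $V_T$ is the supremum of $\mathbb E\sum_t f(a_t)$ over plans with $U_1\ge T\bar u$ and all $G_t^{\hat e}\ge0$.

The *flat action* $a_w$ pays the constant wage $w$ and prescribes an effort that maximizes $u(w,\cdot)$. It satisfies $g(a_w)\ge0$. The agent's *floor* is $\underline u=\inf_w m(a_w)$, his payoff from his preferred effort at the lowest wage. Define

$$\phi(y)=\sup\{f(\alpha):\alpha\text{ a lottery over actions},\ m(\alpha)\ge y\}.$$

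**Assumption 1.**

*(i) All $\pi_i(e)$ are positive, and distinct efforts have distinct output distributions.*

*(ii) $\Omega$ is $[0,\bar w]$ with $\bar w>0$, or $[0,\infty)$, or $(0,\infty)$. In the last case $u(w,e)\to-\infty$ as $w\to0$. Each $r^i$ is continuous and bounded above. Each $u(\cdot,e)$ is continuous and strictly increasing.*

*(iii) $\bar u<\sup u$, and the suprema $\phi(\bar u)$ and $\phi(\max\{\bar u,\underline u\})$ are attained.*

Attainment is automatic if wages are bounded. Assumption 1 is maintained throughout. Constants $C$ and the $O(\cdot)$ notation depend only on the one-period primitives.

The *first-best value* is $F_T=T\phi(\bar u)$. Let

$$\Delta=\phi(\bar u)-\phi(\max\{\bar u,\underline u\}).$$

Thus $\Delta>0$ exactly when every first-best lottery leaves the agent below his floor. This is the familiar case of limited liability rents.

### 2.2 Sequential and recursive duals

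For multipliers $\mu_1\ge0$ and $\lambda_t\in\mathbb R_+^E$, the Lagrangian is

$$\mathscr L=\mathbb E\sum_t f(a_t)+\mu_1(U_1-T\bar u)+\mathbb E\sum_t\lambda_t\cdot G_t.\tag{2}$$

Multipliers have *recall $k$* if $\lambda_t$ is a function of $h^{t-1}$ and of the actions $a_j$, $t-k<j\le t$, prescribed along that history. We call these arguments the *record* at $t$. Let $S_T^k$ be the infimum, over such multipliers, of the supremum of $\mathscr L$ over plans. The *sequential dual value* is $S_T=S_T^0$.

Define the dual state by

$$\mu_{t+1}=\mu_t+\sum_{\hat e}\lambda_t^{\hat e}\left(1-\frac{\pi_{i_t}(\hat e)}{\pi_{i_t}(e_t)}\right).\tag{3}$$

Collecting terms in (2) gives

$$\mathscr L=\mathbb E\sum_t\big[f(a_t)+\mu_tm(a_t)+\lambda_t\cdot g(a_t)\big]-\mu_1T\bar u.\tag{4}$$

The *recursive dual value* is $R_T=\inf_{\mu\ge0}\{W_T(\mu)-\mu T\bar u\}$. Here $W_0=0$ and, for real $\mu$,

$$W_n(\mu)=\inf_{\lambda\ge0}\sup_a\Big\{f(a)+\mu m(a)+\lambda\cdot g(a)+\sum_i\pi_i(e)W_{n-1}(\mu^i)\Big\},\tag{5}$$

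where $\mu^i$ is the update (3) after output $i$. For $T=2$, $S_T$ and $R_T$ are the values called $W^*$ and $W_1$ in Section 6 of MPS.

Let $\Phi(\mu)=\sup_a\{f(a)+\mu m(a)\}$. The function $\phi$ is concave, nonincreasing and finite below $\sup u$. Taking a supergradient gives

$$\phi(y)=\min_{\mu\ge0}\{\Phi(\mu)-\mu y\},\qquad y<\sup u.\tag{6}$$

Setting $\lambda=0$ shows that $W_n\le n\Phi$. Induction in (5) shows that $W_n(\mu)\ge\mathbb E\sum_tf(a_t)+\mu U_1$ for every $n$-period plan with nonnegative slacks. These facts, (6) and weak duality give

$$V_T\le R_T\le F_T,\qquad V_T\le S_T^{k+1}\le S_T^k\le F_T.\tag{7}$$

A saddle point of the Lagrangian with recall $k$ would imply $S_T^k=V_T$.

## 3 The Gap between the Two Duals

### 3.1 Enforcing efficient actions

We first choose bonuses that enforce efficient actions. Property (c) below says that the correlation between bonuses and output can be offset by changing the lottery over actions.

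**Lemma 1.** *Suppose $\phi(y)$ is attained. There are lotteries $\alpha$ and $\zeta$, with $f(\alpha)=\phi(y)$ and $m(\alpha)\ge y$, and constants $B,\gamma>0$ with the following property. Each action $a=(e,w)$ in either support has a vector $b^a\in[-1,1]^N$ such that:*

*(a) $\pi(e)\cdot b^a=0$;*

*(b) $g^{\hat e}(a)+B[\pi(e)-\pi(\hat e)]\cdot b^a\ge\gamma$ for all $\hat e\ne e$;*

*(c) $\sum_a\alpha(a)\pi_i(a)b_i^a=p_i-q_i$ for all $i$, where $p=\pi(\alpha)$ and $q=\pi(\zeta)$.*

*Proof.* See Appendix. □

### 3.2 The sequential dual

We bound the sequential dual from below using randomized plans. Suppose the principal draws lotteries as play unfolds. Making all draws in advance converts this procedure into a lottery over plans, as in Kuhn (1953).

Let $\bar G_t$ be the slack (1) computed with the procedure's expected continuation utilities, given all draws up to and including $a_t$. Later draws affect neither the probability of $h^{t-1}$ nor $\lambda_t$, and (1) is linear in continuation utilities. So the average of $\mathscr L$ over the lottery is (2) with $\bar G_t$ in place of $G_t$. Consequently, $S_T^k$ is at least the principal's expected payoff from any procedure that gives the agent at least $T\bar u$ in expectation and satisfies

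$$\mathbb E[\bar G_t^{\hat e}\mid\text{record at }t]\ge0\quad\text{for all }t,\hat e.\tag{8}$$

**Proposition 1.** *There is a constant $C$ such that, for all $T\ge1$ and $0\le k\le T$,*

$$F_T-C(\sqrt T+k)\le S_T^k\le F_T.$$

The proof credits bonuses to a hidden account whose range has order $\sqrt T+k$. Near the ends of that range the account slows down and incentives fail. The principal varies the lottery over actions with the balance, so that *every* output history is nearly uninformative about it. Even after a long run of failures, the account is then probably in the middle of its range.

*Proof.* By (7), it suffices to prove the lower bound for $k\ge1$. Apply Lemma 1 with $y=\bar u$. Let $\bar g>0$ bound $|g^{\hat e}(a)|$ on the two supports.

*Step 1: The account.* Choose $\eta\in(0,1/2)$ and an integer $L\ge3$ such that

$$\frac{2\eta+3\exp(1-L)}{\exp(-2\eta)-\exp(1-L)}<\frac{\gamma}{4\bar g}.\tag{9}$$

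Take smooth functions $\chi:\mathbb R\to[0,1]$ and $\kappa:\mathbb R\to[1,3]$ as follows.

- $\chi$ vanishes outside $(0,L+2)$, is nondecreasing on $[0,\eta]$, equals $1$ on $[\eta,L+1]$, and satisfies $|\chi'|\le2$ on $[L+1,L+2]$.
- $\kappa$ equals $1$ on $(-\infty,L]$ and equals $3$ on $[L+1,\infty)$.

Define

$$\rho(x)=\exp(-x)\kappa(x),\qquad s=\frac\chi\kappa,\qquad J=s\rho,\qquad \theta=-\frac{J'}\rho=\frac{\chi-\chi'}\kappa.$$

Then $0\le s\le1$ and $\theta\le1$ everywhere, and $s=\theta=1$ on $[\eta,L]$. Let $\Theta=\max|\theta|$.

Put $M=\lceil C_0(\sqrt T+k)\rceil$ and $\delta=1/M$, where $C_0\ge1$ is a sufficiently large constant. Define

$$\epsilon(x)=\delta(\Theta+\theta(x)),\qquad \sigma_x=(1-\epsilon(x))\alpha+\epsilon(x)\zeta.$$

The weight $\epsilon(x)$ lies between $0$ and $\epsilon^*=\delta(\Theta+1)$, and it equals $\epsilon^*$ on $[\eta,L]$.

The account takes values in $X=\{0,\delta,\dots,L+2\}$. Draw $x_1$ from the distribution $\hat\rho$ on $X$ proportional to $\rho$. At each date $t\le n$, with $n$ chosen in Step 4, draw $a_t$ from $\sigma_{x_t}$. After output $i$, move to $x_t\pm\delta$ with probabilities $s(x_t)(1\pm b_i^{a_t})/2$, and otherwise stay at $x_t$. The account remains in $X$, since $s$ vanishes at both endpoints. By (a), it is a martingale.

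*Step 2: Outputs reveal little about the account.* By (c), there are constants $c_i$ such that

$$\begin{aligned}p_i(x)&:=\sum_a\sigma_x(a)\pi_i(a)=p_i-\epsilon(x)(p_i-q_i),\\ d_i(x)&:=\sum_a\sigma_x(a)\pi_i(a)b_i^a=p_i-q_i+\epsilon(x)c_i.\end{aligned}$$

Let $P_i(x',x)$ be the probability, starting from $x'$, of output $i$ and a move to $x$. For every $x\in X$,

$$\begin{aligned}\sum_{x'}\rho(x')P_i(x',x)=\rho(x)p_i(x)&+\tfrac12\big[(Jp_i)(x+\delta)-2(Jp_i)(x)+(Jp_i)(x-\delta)\big]\\&-\tfrac12\big[(Jd_i)(x+\delta)-(Jd_i)(x-\delta)\big].\end{aligned}$$

The identity also holds at the endpoints, because $J$ vanishes outside $(0,L+2)$. By Taylor's theorem, uniformly in $x$, the second term is $O(\delta^2)$. The third term, including its sign, is

$$-\delta J'(x)(p_i-q_i)+O(\delta^2)=\delta\theta(x)\rho(x)(p_i-q_i)+O(\delta^2).$$

This cancels the part of $p_i(x)$ that depends on $x$. Hence

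$$\sum_{x'}\rho(x')P_i(x',x)=\rho(x)\bar p_i+O(\delta^2),\qquad \bar p:=(1-\delta\Theta)p+\delta\Theta q.$$

Both $\rho$ on $[0,L+2]$ and $\bar p_i$ are bounded away from zero. So the error is a factor between $\exp(-C\delta^2)$ and $\exp(C\delta^2)$. We iterate, using $T\delta^2\le C_0^{-2}$. For large $C_0$, all $t\le n$, all histories and all $x\in X$,

$$\frac1{\sqrt2}\le\frac{\Pr(x_t=x,\ h^{t-1})}{\hat\rho(x)\prod_{j<t}\bar p_{i_j}}\le\sqrt2.\tag{10}$$

*Step 3: Recent actions do not expose the ends of the range.* Fix $t\le n$ and a record $o=(h^{t-1},a_\tau,\dots,a_t)$, where $\tau=\max\{1,t-k+1\}$. Let

$$I=[2\eta,L-1],\qquad\sigma^*=(1-\epsilon^*)\alpha+\epsilon^*\zeta,\qquad Q=\prod_{j=\tau}^t\sigma^*(a_j)\prod_{j=\tau}^{t-1}\pi_{i_j}(a_j).$$

For large $C_0$ we have $k\delta\le\eta$ and $(1-\epsilon^*)^{-k}\le2$.

If $x_\tau\in I$, the account stays in $[\eta,L]$ through date $t$. Given $x_\tau$ and $h^{\tau-1}$, the rest of the record then has probability exactly $Q$. For any other $x_\tau$ it has probability at most $2Q$, because $\sigma_x(a)\le\sigma^*(a)/(1-\epsilon^*)$ for all $x$ and $a$. Applying (10) at date $\tau$ gives

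$$\Pr(x_\tau\notin I,\ o)\le4\,\frac{\hat\rho(X\setminus I)}{\hat\rho(X\cap I)}\Pr(x_\tau\in I,\ o)\le\frac\gamma{\bar g}\Pr(x_\tau\in I,\ o).\tag{11}$$

The last inequality holds for large $C_0$. Indeed, the ratio of the $\hat\rho$-masses is a ratio of Riemann sums, and its limit is at most the left side of (9).

*Step 4: Settling the account.* Fix flat actions $a^-,a^+$ with utilities $u^-<u^+$ and $u^+>\bar u$. Define

$$Z=BMx_{n+1}-\sum_{t\le n}[m(\sigma_{x_t})-m(\alpha)].$$

Since $T\le M^2$, we have $|Z|\le C_1M$ for a constant $C_1$ that does not depend on $n\le T$. Set $\ell=\lceil2C_1M/(u^+-u^-)\rceil$ and $n=T-\ell$. In the last $\ell$ periods, repeat the flat action whose utility is $(u^-+u^+)/2+Z/\ell$. This action exists by continuity, and all slacks in these periods are nonnegative.

Now let $t\le n$. Because the account is a martingale, expected continuation utility after output $i$ equals $Bs(x_t)b_i^{a_t}$ plus a term independent of $i$. Therefore

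$$\bar G_t^{\hat e}=g^{\hat e}(a_t)+s(x_t)B[\pi(e_t)-\pi(\hat e)]\cdot b^{a_t}.$$

This is zero for $\hat e=e_t$. For other $\hat e$, (b) shows that it is always at least $-\bar g$, and that it is at least $\gamma$ when $s(x_t)=1$. The latter holds whenever $x_\tau\in I$. So (11) implies (8).

The principal receives at least $F_T-O(T/M+\ell)=F_T-O(M)$. The agent receives at least $T\bar u-O(M)$. To restore participation, replace the whole procedure, with probability $O(M/T)$, by repetition of $a^+$. This preserves (8) and costs a further $O(M)$.

If $\ell\ge T$, or if the required probability exceeds one, then $T=O(M)$. In that case repeating $a^+$ already gives the bound. □

### 3.3 The recursive dual

The recursive dual can use multipliers that compound the likelihood ratios of all past efforts. These multipliers capture the agent's option of shirking in every period.

**Proposition 2.** *There is a constant $C$ such that, for all $T\ge1$,*

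$$F_T-\Delta T-C\sqrt T\le V_T\le R_T\le F_T-\Delta T.$$

*Proof.* The first inequality is proved in the Appendix. The second is in (7), as is the third when $\bar u\ge\underline u$.

Suppose $\bar u<\underline u$. Let $e^0$ maximize $u(0,\cdot)$, so that $m(e^0,w)\ge\underline u$ for every wage schedule. Let $\nu^*$ attain the minimum in (6) at $y=\underline u$. We claim that

$$W_n(\nu^*-\nu)\le n[\Phi(\nu^*)-\nu\underline u]\qquad\text{for all }\nu\ge0.$$

In (5), put weight $\nu$ on deviation $e^0$ and zero on the others. The current terms are

$$f(a)+\nu^*m(a)-\nu m(e^0,w)\le\Phi(\nu^*)-\nu\underline u.\tag{12}$$

The next state is $\nu^*-\nu^i$, where $\nu^i=\nu\pi_i(e^0)/\pi_i(e)\ge0$. Since $\sum_i\pi_i(e)\nu^i=\nu$, the claim follows by induction. Taking $\nu=\nu^*$ gives $R_T\le W_T(0)\le T\phi(\underline u)=F_T-\Delta T$. □

In particular, $\Delta=\lim(F_T-V_T)/T$ is the long-run agency cost. Our main result follows at once from Propositions 1 and 2.

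**Proposition 3.** *Under Assumption 1,*

$$S_T-R_T=\Delta T+O(\sqrt T),\qquad 0\le R_T-V_T=O(\sqrt T).$$

*If $\Delta>0$, there is $c_0>0$ such that, for all large $T$ and all $k\le c_0T$, $S_T^k>R_T$ and the Lagrangian with recall $k$ has no saddle point.*

The failure need not wait for long horizons. It can occur in the two-period model of MPS.

**Example 1.** [Limited Liability] Let $E=\{0,1\}$. Output is a success, worth $4$, or a failure, worth $0$. Success has probability $3/4$ under $e=1$ and $1/4$ under $e=0$. The principal receives output minus the wage. Let $\Omega=[0,\infty)$, $u(w,e)=w-e$ and $\bar u=-1$. Then $\underline u=0$, $\phi(-1)=3$ and $\phi(0)=2$. So $F_T=3T$, $\Delta=1$ and $R_T\le2T$.

Take multipliers with recall zero for which $\sup\mathscr L$ is finite. In (4), the date-$t$ wage has coefficient $\mu_{t+1}-1$ times a positive probability. Hence $\mu_{t+1}\le1$ along every sequence of efforts and outputs.

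Given an output sequence, choose $e_t=1$ exactly at its successes. By (3), each success raises $\mu$ by $\frac23\lambda_t^0$, and no failure lowers it. So on every output path, the sum of $\lambda_t^0$ over successes is at most $3/2$.

Now consider the plan that always prescribes $e=1$ and never pays. Its Lagrangian is $3T-\mathbb E\sum_t\lambda_t^0$, and

$$\mathbb E\sum_t\lambda_t^0=\tfrac43\,\mathbb E\sum_{t:\,\text{success}}\lambda_t^0\le2(1-4^{-T}).$$

Thus $S_T>3T-2\ge2T\ge R_T$ for every $T\ge2$. □

**Remark 1.** Incentive compatibility implies $U_1\ge T\underline u$. Raising $\bar u$ to $\max\{\bar u,\underline u\}$ therefore leaves the primal unchanged and removes the linear term in Proposition 3. The next section shows that this repair does not restore the dual Bellman principle.

## 4 The Size of the Remainder

We say that *stakes are unlimited* if, for some real $\mu^\dagger$,

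$$\sup_w\{f(a_w)+\mu^\dagger m(a_w)\}=\infty.$$

Suppose the principal's payoff is output minus the wage. Then stakes are unlimited if utility is unbounded below. They are also unlimited if wages are unbounded and marginal utility is bounded away from zero.

**Proposition 4.** *If stakes are unlimited, there is a constant $C$ such that $S_T^k\ge F_T-C(k+1)$ for all $T\ge1$ and $0\le k\le T$.*

*Proof.* See Appendix. □

The recursive dual, by contrast, also detects the cost of exposing the agent to risk. Suppose that

$$r^i(w)=z_i-w,\qquad u(w,e)=v(w)-c(e).\tag{13}$$

Let $\psi(\mu)=\sup_w\{\mu v(w)-w\}$, and let $\mu^*$ attain the minimum in (6) at $y=\bar u$.

**Proposition 5.** *Assume (13). Suppose that $\pi(e)\cdot z-\mu^*c(e)$ has a unique maximizer $e^*$, and that $e^*$ does not minimize $c$.*

*(i) If $\psi$ is finite and twice continuously differentiable near $\mu^*$, then $R_T\le F_T-c_0\log T$ for some $c_0>0$ and all $T$.*

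*(ii) If $\psi$ is finite and affine near $\mu^*$, then $R_T\le F_T-c_0\sqrt T$ for some $c_0>0$ and all $T$.*

*Proof.* See Appendix. □

The next two examples keep the technology, effort cost and principal's payoff of Example 1. Effort $e=1$ is then the unique maximizer in Proposition 5 whenever $\mu^*<2$.

**Example 2.** [Logarithmic Utility] Let $\Omega=(0,\infty)$, $v(w)=\log w$ and $\bar u<\log2-1$. Then $\psi(\mu)=\mu\log\mu-\mu$ and $\mu^*=\exp(1+\bar u)<2$. The first best prescribes $e=1$ and the constant wage $\mu^*$. There is no floor, so $\Delta=0$. Stakes are unlimited, with $\mu^\dagger=-1$. Propositions 4 and 5 give

$$S_T-R_T\ge c_0\log T-C.$$

No saddle exists at long horizons. The share of the agency cost that the sequential dual detects, $(F_T-S_T)/(F_T-V_T)$, tends to zero. □

**Example 3.** [Sharpness] Let $\Omega=[0,\infty)$, $v(w)=\min\{2w,(w+3)/2\}$ and $\bar u=1$. Then $\psi(\mu)=2\mu-1$ on $[1/2,2]$, and we may take $\mu^*=1$. The first best prescribes $e=1$ and $w=1$. Since $\underline u=0<\bar u$, we have $\Delta=0$. Stakes are unlimited, with $\mu^\dagger=3$. Propositions 3, 4 and 5 give

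$$c_0\sqrt T-C\le S_T-R_T\le C\sqrt T.$$

Hence the remainder in the formula for $S_T-R_T$ cannot be replaced by $o(\sqrt T)$. □

**Remark 2.** We do not decide whether an exact saddle exists when $\Delta=0$ and stakes are limited. Nor do we claim that $\sqrt T$ is the optimal order for $F_T-S_T$ or for $R_T-V_T$ separately.

## 5 Comparison with Full-History Multipliers

Shen, Kübler and Zhou (2025) obtain their lottery interpretations, in a discounted model with exogenous shocks, by indexing multipliers by the entire history of actions. The analogue here is recall $k=T$. Propositions 1 and 2 show that, under moral hazard with $\Delta>0$, this history cannot be truncated: recall $o(T)$ recovers a vanishing share of the agency cost. By Propositions 4 and 5, the same is true of recall $o(\log T)$ in Example 2 and of recall $o(\sqrt T)$ in Example 3.

Our last result shows that the linear dependence on $k$ is optimal.

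**Proposition 6.** *Suppose $\Delta>0$ and participation does not constrain the first best, so that $\phi(\bar u)=\sup f$. Then for all $0\le k\le T$,*

$$k\Delta\le F_T-S_T^k\le C(\sqrt T+k).$$

*Proof.* The upper bound is Proposition 1. For the lower bound, take $e^0$ and $\nu^*$ from the proof of Proposition 2. Set $\mu_1=0$, and set $\lambda_t=0$ for $t\le T-k$. At later dates put weight only on $e^0$, equal to

$$\nu_t=\nu^*\prod_{j=T-k+1}^{t-1}\frac{\pi_{i_j}(e^0)}{\pi_{i_j}(e_j)}.$$

These multipliers have recall $k$. For $t>T-k$, every plan has $\mu_t=\nu^*-\nu_t$ and $\mathbb E\nu_t=\nu^*$. By (4) and (12),

$$\mathscr L\le(T-k)\sup f+k\phi(\underline u)=F_T-k\Delta.\qquad\square$$

Under these hypotheses and for $k\ge\sqrt T$, remembering $k$ actions recovers, up to constant factors, exactly $k$ periods of agency cost. The scalar state of the recursive dual recovers all but $O(\sqrt T)$ of the total.

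## Appendix A: Proofs

**Proof of Lemma 1.** Call $a=(e,w)$ *strictly enforceable* if some $\beta\in\mathbb R^N$ satisfies $g^{\hat e}(a)+[\pi(e)-\pi(\hat e)]\cdot\beta>0$ for all $\hat e\ne e$.

Fix a wage schedule $w$ and consider the polyhedron

$$\operatorname{conv}\{(\pi(e),m(e,w)):e\in E\}+\mathbb R_+(0,-1).$$

Each vertex is one of the listed points and uniquely maximizes some linear functional. Uniqueness forces the last coefficient of that functional to be positive. Normalizing it to one shows that the corresponding action is strictly enforceable.

Every listed point lies on or vertically below a convex combination of vertices. For fixed $w$, $f$ is linear in $\pi$. So any lottery can be replaced by a lottery over strictly enforceable actions with the same wage schedules, the same $\pi$, the same $f$ and weakly higher $m$. Applying this to a lottery that attains $\phi(y)$ gives $\alpha$.

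Fix any schedule $w_0$. Let $A_0$ be the finite set consisting of the support of $\alpha$ and all strictly enforceable actions with schedule $w_0$. Choose $\gamma>0$ so small that, for each $a\in A_0$, the system

$$g^{\hat e}(a)+[\pi(e)-\pi(\hat e)]\cdot\beta\ge\gamma,\qquad\hat e\ne e,$$

is feasible. Let $\beta^a$ minimize $\frac12\sum_i\pi_i(e)\beta_i^2$ subject to this system. The Kuhn–Tucker conditions provide numbers $l_a^{\hat e}\ge0$ such that

$$\pi_i(e)\beta_i^a=\sum_{\hat e}l_a^{\hat e}[\pi_i(e)-\pi_i(\hat e)].$$

This is the likelihood ratio form of Holmström (1979). Choose $B$ larger than every $|\beta_i^a|$ and every $\sum_{\hat e}l_a^{\hat e}$, and put $b^a=\beta^a/B$. Then (b) holds, and summing the last display over $i$ gives (a).

The same display shows that the vector with coordinates $\pi_i(e)(1-b_i^a)$ is a convex combination of the distributions $\pi(\hat e)$. So is the vector $q$ defined by

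$$q_i=\sum_a\alpha(a)\pi_i(a)(1-b_i^a).$$

By the replacement argument applied to $w_0$, we have $q=\pi(\zeta)$ for a lottery $\zeta$ on $A_0$. This gives (c). □

**Proof of the first inequality in Proposition 2.** Repeating a flat action with utility above $\bar u$ is feasible, so it suffices to consider large $T$. Apply Lemma 1 with $y=\max\{\bar u,\underline u\}$. Put $\bar m=m(\alpha)$ and $\beta^a=Bb^a$.

If $\bar m=\sup u$, every action in the support of $\alpha$ has $g\ge0$. Repeating the most profitable one gives $V_T\ge T\phi(y)$. Otherwise, fix a flat action with utility $\bar m+\delta^+$, where $\delta^+>0$.

We also need an action $a^\circ$ with $\delta^-:=\bar m-m(a^\circ)>0$ that is enforced by a mean-zero bonus $\beta^{a^\circ}\in[-B,B]^N$.

- If $\bar m>\underline u$, use a flat action with zero bonus.
- If some action in the support has $m<\bar m$, use that action.
- Otherwise every action in the support has $m=\underline u$. Take the most profitable one. If all its wages are zero, it has $g\ge0$, and repeating it gives $V_T\ge T\phi(y)$. If not, lower a positive wage slightly. By (b), the same bonus enforces the new action.

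Fix a *schedule*: a sequence of actions from the support of $\alpha$ in which each $a$ occurs $j\alpha(a)+O(1)$ times among the first $j$ terms. Let $n_t=T-t+1$, and promise the agent $n_t\bar m+Z_t$, where

$$Z_1=\sqrt T,\qquad Z_{t+1}=Z_t+\bar m-m(a_t)+\beta^{a_t}_{i_t}.$$

Prescribe $a^\circ$ when $Z_t<\sqrt T$, and the next unused term of the schedule otherwise. Let $D$ be $\delta^+$ plus a constant bound on $|Z_{t+1}-Z_t|$. Stop at the first date $\tau$ at which $Z_\tau\le D$ or $Z_\tau\ge n_\tau\delta^+-D$.

We have $\tau\le T$, and $\tau>1$ for large $T$. Hence $0\le Z_\tau\le n_\tau\delta^+$. From $\tau$ on, repeat the flat action with utility $\bar m+Z_\tau/n_\tau$. By backward induction all promises are kept. The plan therefore satisfies participation and every incentive constraint.

Let $N_t^\circ$ count the uses of $a^\circ$ before date $t$. All wages used lie in a fixed compact subset of $\Omega$. So the principal receives at least

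$$T\phi(y)-C\,\mathbb E[1+N_\tau^\circ+n_\tau].$$

It remains to show that this expectation is $O(\sqrt T)$.

Let $Y_t=\sum_{j<\min\{t,\tau\}}\beta^{a_j}_{i_j}$ and $Y^*=\max_t|Y_t|$. The process $Y$ is a martingale with increments bounded by $B$, so Doob's inequality gives $\mathbb EY^*\le2B\sqrt T$. For $t\le\tau$,

$$Z_t=\sqrt T+Y_t+\delta^-N_t^\circ+O(1).$$

Evaluating this at the last use of $a^\circ$, if there is one, gives $\delta^-N_\tau^\circ\le Y^*+O(1)$. Hence $Z_\tau\le\sqrt T+2Y^*+O(1)$. If the plan stops at the upper boundary, then $n_\tau\le(Z_\tau+D)/\delta^+$. This event therefore contributes $O(\sqrt T)$ to $\mathbb En_\tau$.

Suppose instead that $Z_\tau\le D$. Let $j-1$ be the last date before $\tau$ at which $Z\ge\sqrt T$. For large $T$ we have $j<\tau$, and $a^\circ$ is used at dates $j,\dots,\tau-1$. So

$$Y_\tau-Y_j\le-(\sqrt T-2D)-\delta^-(\tau-j).$$

For any fixed pair of dates, Azuma's inequality bounds the probability of such a fall by $\exp(-2\delta^-(\sqrt T-2D)/B^2)$. There are at most $T^2$ pairs, and $n_\tau\le T$. This event therefore contributes $o(1)$ to $\mathbb En_\tau$. □

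**Proof of Proposition 4.** By (7), we may take $k\ge1$. Consider multipliers with recall $k$ for which $\sup\mathscr L\le F_T$; no others need be considered. Fix a flat action $a^+$ with $m(a^+)>\bar u$. Evaluating $\mathscr L$ at the repetition of $a^+$ shows that $\mu_1\le C$.

The function $\mu\mapsto\sup_w\{f(a_w)+\mu m(a_w)\}$ is convex and finite at zero. So $\mu^\dagger\ne0$, and the function is infinite whenever $\mu/\mu^\dagger\ge1$. It follows that every sequence $(a_t,i_t)_{t<T}$ generates a state with

$$\mu_T/\mu^\dagger<1.\tag{14}$$

Otherwise, prescribe these actions regardless of outputs and vary the flat action at date $T$ after this one history. Since $g(a_w)\ge0$, expression (4) would be unbounded.

Apply Lemma 1 with $y=\bar u$. Draw the pairs $(a_t,i_t)$, $t<T$, independently, with $a_t\sim\alpha$ and $i_t\sim\pi(a_t)$. Let $\xi_t=\mu_{t+1}-\mu_t$ along this sequence. By (3), $\mathbb E\xi_t=0$.

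Suppose $\mu^\dagger>0$. Fix a residue class modulo $k$ and call its dates *special*. Form a second sequence with the same outputs and the same actions, with one exception. At each special date with $\xi_t<0$, replace $a_t$ by an action whose effort maximizes $\pi_{i_t}(\cdot)$. Let $\xi_t'$ be the increments of the state along the second sequence.

At a special date, the preceding $k-1$ actions are unchanged. If $a_t$ is also unchanged, then $\xi_t'=\xi_t$. If it is replaced, then $\xi_t'\ge0$ by (3). Hence $\xi_t'\ge\max\{\xi_t,0\}$.

At any other date, the action is $a_t$, and the multiplier is determined before $i_t$ is drawn. So $\mathbb E\xi_t'=0$. Applying (14) to the second sequence gives

$$\sum_{t\text{ special}}\mathbb E\max\{\xi_t,0\}\le\mu^\dagger.$$

If $\mu^\dagger<0$, replace $a_t$ instead when $\xi_t>0$, using an effort that minimizes $\pi_{i_t}(\cdot)$. The same argument gives $\sum_{t\text{ special}}\mathbb E\max\{-\xi_t,0\}\le\mu_1-\mu^\dagger$. In either case, summing over residue classes and using $\mathbb E\xi_t=0$ gives $\sum_{t<T}\mathbb E|\xi_t|\le Ck$.

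Finally, consider the randomized plan that uses the independent draws $a_1,\dots,a_{T-1}$ and then $a^+$. It satisfies participation in expectation, and its slacks are $G_t=g(a_t)$. By (b) and (3), for $t<T$,

$$\mathbb E[\lambda_t\cdot g(a_t)]\ge-B\,\mathbb E[\xi_tb^{a_t}_{i_t}]\ge-B\,\mathbb E|\xi_t|.$$

The slacks at date $T$ are nonnegative. So the plan's expected Lagrangian is at least $F_T-C(k+1)$. □

**Proof of Proposition 5.** Let $e^0$ minimize $c$, and put $d=c(e^*)-c(e^0)>0$ and $H=1/\min_{i,e}\pi_i(e)$. Choose $\varrho>0$ and $K\ge0$ such that, whenever $|\mu-\mu^*|\le2\varrho$, the effort $e^*$ maximizes $\pi(e)\cdot z-\mu c(e)$ and $\psi''(\mu)\le K$. In case (ii), take $K=0$. On this interval,

$$\Phi(\mu)=\pi(e^*)\cdot z-\mu c(e^*)+\psi(\mu).$$

Let $\omega(\mu)=1-(\mu-\mu^*)^2/\varrho^2$. For a small constant $c_1>0$, define

$$\Gamma_0=0,\qquad l_n=\frac{c_1}{1+nK+\Gamma_{n-1}},\qquad\Gamma_n=\Gamma_{n-1}+\frac{d\,l_n}2.$$

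We show by induction that

$$W_n(\mu)\le n\Phi(\mu)-\Gamma_n\omega(\mu)\qquad\text{for all }\mu.\tag{15}$$

If $\omega(\mu)\le0$, this follows from $W_n\le n\Phi$. Otherwise, put weight $l_n$ on deviation $e^0$ in (5), and zero on the others. Then $|\mu^i-\mu|\le Hl_n$ and $\sum_i\pi_i(e)\mu^i=\mu$. If $Hc_1\le\varrho$, then $\mu+l_n$ and all $\mu^i$ lie within $2\varrho$ of $\mu^*$.

Maximizing over wages bounds the current terms in (5) by

$$\pi(e)\cdot z-(\mu+l_n)c(e)+l_nc(e^0)+\sum_i\pi_i(e)\psi(\mu^i)\le\Phi(\mu)-d\,l_n+\tfrac12KH^2l_n^2.$$

Apply the induction hypothesis, and expand $\Phi$ and $\omega$ to second order. This gives

$$W_n(\mu)\le n\Phi(\mu)-\Gamma_{n-1}\omega(\mu)-d\,l_n+H^2l_n^2\left(\frac{nK}2+\frac{\Gamma_{n-1}}{\varrho^2}\right).$$

For small $c_1$, the last term is at most $d\,l_n/2$ for every $n$. Since $\omega\le1$, (15) follows.

Taking $\mu=\mu^*$ gives $R_T\le F_T-\Gamma_T$. Since $\Gamma_n=O(n)$, the increments of $\Gamma_n$ are at least a positive constant times $1/n$. This proves (i). If $K=0$, then $(1+\Gamma_n)^2\ge(1+\Gamma_{n-1})^2+c_1d$, which proves (ii). □
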